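\documentclass[conference,a4paper]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{A Spectral Formula for the Epsilon-Uniform Common Randomness Capacity of Arbitrary Finite-Alphabet Sources under Bounded Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Alice and Bob observe the two components of a finite-alphabet source that need not be memoryless, stationary or information stable. They have local randomness and want to agree, except with probability $\epsilon$, on a uniformly distributed random variable. We determine the largest achievable rate when they may exchange, in both directions, a number of bits that does not grow with the block-length. The formula holds for all but countably many $\epsilon$ and contains no auxiliary random variable. It is given by a clipped form of the multidimensional maximal correlation, which is the value of a semidefinite program. The same quantity yields the capacity without communication and with vanishing error, which extends the G\'acs--K\"orner theorem to arbitrary finite-alphabet sources. Again for all but countably many $\epsilon$, it also yields the capacity with sublinear communication when Bob's observation has the blowing-up property, and the identification capacity under bounded two-way communication when the two error probabilities add up to $\epsilon$.
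\end{abstract}

\section{Introduction}

Two terminals generate common randomness (CR) when they compute the same random variable from correlated observations. The result can serve as a secret key, as the seed of a randomized code, or as the random index in an identification scheme \cite{AD,AC,survey}. These applications call for uniform common randomness (UCR).

For independent and identically distributed (i.i.d.) sources the theory is well developed. G\'acs and K\"orner \cite{GK} showed that, without communication, the optimal rate is the entropy of the largest common function of one pair of source letters. Witsenhausen \cite{Wit} related the problem to the maximal correlation. Ahlswede and Csisz\'ar \cite{AC} found the capacity when a message of positive rate may be sent. Ezzine, Wiese, Deppe and Boche then removed all assumptions on the channel that carries this message. Using the formulas of Verd\'u and Han \cite{VH}, they treated vanishing error in \cite{general} and a fixed error probability $\epsilon$ in \cite{source}. In these papers the source is still i.i.d. The recent survey \cite{survey} names a general characterization for non-stationary sources as the first of its open problems.

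We study the opposite situation to that of \cite{source}: the source is arbitrary, and the communication is negligible. This is the setting of G\'acs and K\"orner, and it isolates the contribution of the source. The information spectrum does not answer the question here, since already for i.i.d.\ sources the mutual information does not determine the extractable part. Exact common functions do not answer it either, since an arbitrarily small perturbation of the joint distribution destroys them. Converse bounds that apply to general distributions are known, based on hypercontractivity \cite{LCCV} or on mixing properties of the underlying graph \cite{CRZ}. We know of no bound of this kind that has been shown to be tight for every source.

The bound we use is the following. The terminals output vectors $f(X^n)$ and $g(Y^n)$ in place of labels. Uniformity over $N$ values is replaced by the requirement that no direction carry more than a fraction $1/N$ of the available power. The agreement probability is replaced by the expectation of the inner product, amplified by a gain and \emph{clipped at one}. Our main result is that this relaxation gives the optimal agreement probability of every finite-alphabet source under bounded two-way communication, up to an arbitrarily small additive error and an arbitrarily small loss of rate. This leads to lower and upper bounds on the $\epsilon$-UCR capacity which, like those of \cite{VH,source}, coincide for all but countably many $\epsilon$. We derive three further results by the same method: a formula without communication for vanishing error, a formula at zero rate for sources with the blowing-up property, and the equality of the identification and UCR capacities under bounded two-way communication. The last two have the same countable exceptions. Identification and CR capacities are known to differ in some other models; see \cite{IDsurvey}. We do not determine the capacity of an arbitrary source at positive communication rates.

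The main tool comes from the study of graph expansion. Arora, Barak and Steurer \cite{ABS} proved that a graph with polynomially many large eigenvalues contains a small set that a random walk is slow to leave, and they decomposed graphs by removing such sets repeatedly; see also \cite{Steurer,OW}. Lemma~\ref{lem:rectangle} below is a weighted bipartite version of their theorem, and its proof follows their idea. The theorem loses a great deal in the probability of staying in the set. To obtain an exact answer nonetheless, we remove \emph{pairs} $(x^n,y^n)$ and allow the resulting rectangles to overlap. The loss then affects only the number of overlaps, which the terminals resolve with a bounded number of bits. The clipping identifies the total probability that can be covered in this way.

\textit{Outline:} Section~\ref{sec:model} contains the model, the definitions and the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound of the main theorem. The other theorems are proved in Section~\ref{sec:further}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are in the appendix.

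\textit{Notation:} Logarithms are natural and rates are in nats; communication is counted in bits. We write $[N]=\{1,\dots,N\}$. The singular values of a matrix $M$, padded with zeros, are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, and $\bar\sigma_N(M)=\frac1N\sum_{i\le N}\sigma_i(M)$. The symbol $\preceq$ denotes the positive semidefinite order and $\|\cdot\|$ the Euclidean norm.

\section{System Model, Definitions and Main Results}
\label{sec:model}

\subsection{System Model}

Let $\mc X$ and $\mc Y$ be finite alphabets with $|\mc X|\geq2$. A \emph{source} is any sequence $\{P_{X^nY^n}\}_{n\geq1}$ of distributions on $\mc X^n\times\mc Y^n$. No relation between different block-lengths is assumed. Alice observes $X^n$, Bob observes $Y^n$, and both know the distribution. When $n$ is fixed we write $X,Y,P,P_X,P_Y$ for the two blocks, their joint distribution and its marginals. Sequences of marginal probability zero are discarded.

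\begin{definition}
In an $(n,N,b)$-protocol, Alice and Bob have independent local randomness and exchange $b$ bits over a noiseless two-way link. The sender of each bit is determined by the earlier bits. Alice then outputs $K\in[N]$ and Bob outputs $L\in[N]$, where $K$ must be uniformly distributed. The largest value of $\PP[K=L]$ over such protocols is denoted by $\alpha_n(N,b)$.
\end{definition}

The terminals in \cite{source} are deterministic, and uniformity is required there only in the sense of normalized entropy. Our UCR protocols use local randomness only to make $K$ exactly uniform. Our converse also holds under the weaker uniformity requirement (Remark~\ref{rem:weak}).

\subsection{Achievable Rates and Capacities}

\begin{definition}
Let $0<\epsilon<1$. A number $H\geq0$ is an achievable UCR rate
\begin{enumerate}
\item \emph{with bounded communication and error $\epsilon$} if for every $\nu>0$ there is a $b$ such that $\alpha_n(\ceil{e^{n(H-\nu)}},b)\geq1-\epsilon$ for all large $n$;
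\item \emph{with zero-rate communication and error $\epsilon$} if for every $\nu>0$ we have $\alpha_n(\ceil{e^{n(H-\nu)}},\lfloor\nu n\rfloor)\geq1-\epsilon$ for all large $n$;
\item \emph{with no communication} if for every $\nu>0$ we have $\alpha_n(\ceil{e^{n(H-\nu)}},0)\to1$.
\end{enumerate}
The suprema of these rates are denoted by $C^{\rm bd}_\epsilon$, $C^{\rm zr}_\epsilon$ and $C^{\rm nc}$, respectively.
\end{definition}

\begin{definition}
Let $\epsilon_1,\epsilon_2>0$ and $\epsilon_1+\epsilon_2<1$. In an identification code with $J$ messages and $b$ bits, Alice additionally holds $j\in[J]$ and Bob holds $j'\in[J]$. After they exchange $b$ bits as above, Bob must accept with probability at least $1-\epsilon_1$ if $j=j'$, and with probability at most $\epsilon_2$ if $j\neq j'$. A rate $H\geq0$ is achievable if for every $\nu>0$ there is a $b$ such that codes with $\log\log J\geq n(H-\nu)$ exist for all large $n$. The supremum of these rates is $C^{\rm ID}_{\epsilon_1,\epsilon_2}$.
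\end{definition}

All our formulas are stated in terms of the following quantity.

\begin{definition}
Let $N\geq1$ be an integer. Functions $f:\mc X^n\to\mathbb R^d$ and $g:\mc Y^n\to\mathbb R^d$, with $d$ arbitrary, are \emph{$N$-admissible} if
\[
\EE\|f(X)\|^2\leq1,\qquad \EE\|g(Y)\|^2\leq1,\qquad
\EE[f(X)f(X)^T]\preceq\tfrac1NI,\qquad \EE[g(Y)g(Y)^T]\preceq\tfrac1NI .
\]
The \emph{clipped correlation} with gain $G\geq1$ is
\begin{equation}
\rho_n(N,G)=\sup_{f,g\ N\text{-admissible}}\EE\Big[\min\big\{1,\;G\ip{f(X)}{g(Y)}\big\}\Big].
\label{eq:rho}
\end{equation}
\end{definition}

The clipped correlation lies in $[0,1]$. It is non-increasing in $N$, and it is non-decreasing in $G$ because $f$ may be scaled down. By the singular value decomposition, the matrix with entries $\sqrt{P_X(x)P_Y(y)}\ip{f(x)}{g(y)}$ ranges exactly over the matrices of operator norm at most $1/N$ and trace norm at most $1$. The objective is a concave piecewise linear function of this matrix. Hence \eqref{eq:rho} is a semidefinite program whose size is polynomial in that of the table $P$. With $G=1$ and without the clipping, its value would be the average of the $N$ largest singular values of the matrix $P(x,y)/\sqrt{P_X(x)P_Y(y)}$. Up to normalization and the trivial singular value, this is the multidimensional maximal correlation \cite{HMWZ}.

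\subsection{Main Results}

\begin{theorem}
\label{thm:main}
For an arbitrary source and $H\geq0$, let
\[
F(H)=\sup_{G\geq1}\ \liminf_{n\to\infty}\ \rho_n\big(\ceil{e^{nH}},G\big).
\]
Then, for every $0<\epsilon<1$,
\[
l(\epsilon)\leq C^{\rm bd}_\epsilon\leq u(\epsilon),
\]
where
\begin{equation}
l(\epsilon)=\sup\{H:F(H)>1-\epsilon\},\qquad u(\epsilon)=\sup\{H:F(H)\geq1-\epsilon\}.
\label{eq:lu}
\end{equation}
The two bounds coincide for all but countably many $\epsilon$. The lower bound is achieved with one simultaneous message in each direction.
\end{theorem}

The function $F$ is non-increasing, $F(0)=1$, and $F(H)=0$ for $H>\log|\mc X|$. If $l(\epsilon)<u(\epsilon)$, then $F$ equals $1-\epsilon$ on an interval. This can happen for only countably many $\epsilon$, so it remains to prove the two bounds. Both follow from inequalities that hold at every block-length, namely \eqref{eq:direct} and \eqref{eq:converse}.

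Unit gain corresponds to the absence of communication.

\begin{theorem}
\label{thm:nc}
For an arbitrary source,
\[
C^{\rm nc}=\sup\Big\{H\geq0:\ \lim_{n\to\infty}\rho_n\big(\ceil{e^{nH}},1\big)=1\Big\}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:nc} also covers any fixed number $m$ of terminals with observations $X_1^n,\dots,X_m^n$. Apply it to the pair formed by $X_1^n$ and $(T,X_T^n)$, where $T$ is uniform on $\{2,\dots,m\}$ and independent of the source. The error probability for this pair and the probability that the $m$ terminals do not all agree differ by a factor of at most $m-1$.
\end{remark}

Subexponential gain corresponds to zero-rate communication, under one assumption on Bob's observation. For $B\subseteq\mc Y^n$, let $B^{r}$ be the set of sequences within Hamming distance $r$ of $B$. The source has the \emph{blowing-up property} if for every $\delta>0$ there is a $\kappa>0$ such that, for all large $n$, all $x$ and all $B$,
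\[
P_{Y|X}(B|x)\geq e^{-\kappa n}\quad\Longrightarrow\quad P_{Y|X}(B^{\delta n}|x)\geq1-\delta .
\]
By the blowing-up lemma for product measures \cite{AGK,Marton}, this holds whenever $Y_1,\dots,Y_n$ are conditionally independent given $X^n$. The distribution of $X^n$ may be arbitrary.

\begin{theorem}
\label{thm:zr}
Define $l_0(\epsilon)$ and $u_0(\epsilon)$ as in \eqref{eq:lu}, with $F$ replaced by
\[
F_0(H)=\inf_{R>0}\ \liminf_{n\to\infty}\ \rho_n\big(\ceil{e^{nH}},e^{nR}\big).
\]
Every source satisfies $C^{\rm zr}_\epsilon\leq u_0(\epsilon)$. If the source has the blowing-up property, then $C^{\rm zr}_\epsilon\geq l_0(\epsilon)$, and this bound is achieved with a single message from Alice to Bob.
\end{theorem}

As before, $l_0(\epsilon)=u_0(\epsilon)$ for all but countably many $\epsilon$.

\begin{theorem}
\label{thm:id}
For an arbitrary source and $\epsilon=\epsilon_1+\epsilon_2$,
\[
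l(\epsilon)\leq C^{\rm ID}_{\epsilon_1,\epsilon_2}\leq u(\epsilon).
\]
In particular, $C^{\rm ID}_{\epsilon_1,\epsilon_2}=C^{\rm bd}_{\epsilon}$ for all but countably many values of $\epsilon$.
\end{theorem}

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}
\label{sec:lower}

Fix $n$ and put $D=|\mc X|^n$. Let $Q$ be a non-negative measure on $\mc X^n\times\mc Y^n$. Let $p$ and $q$ be measures on $\mc X^n$ and $\mc Y^n$, of total mass at most one, that dominate the marginals of $Q$. The \emph{matrix of $(Q,p,q)$} is
\[
M(x,y)=\frac{Q(x,y)}{\sqrt{p(x)q(y)}},
\]
indexed by the supports of $p$ and $q$. The Cauchy--Schwarz inequality gives $\sigma_1(M)\leq1$. For $E\subseteq\mc X^n\times\mc Y^n$, we write $M_E$ for the matrix of $(P\mathbf 1_E,P_X,P_Y)$.

\subsection{Finding One Rectangle}

\begin{lemma}
\label{lem:rectangle}
Let $M$ be the matrix of $(Q,p,q)$, and suppose that $\bar\sigma_N(M)\geq\lambda>0$. Let $t\geq1$ be an integer and put
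\[
\theta=\lambda D^{-1/(4t)},\qquad \psi=1-\sqrt{1-\theta^2}.
\]
For every $0<\xi<\psi$ there are sets $A\subseteq\operatorname{supp}p$ and $B\subseteq\operatorname{supp}q$ such that
\[
Q(A\times B)\geq(\psi-\xi)\,\frac{p(A)+q(B)}2
\qquad\text{and}\qquad
0<\frac{p(A)+q(B)}2\leq\frac{2}{\xi N\lambda^{4t+2}} .
\]
\end{lemma}

\begin{proof}
Let $T_0=D$ and $T_j=\sum_{i\leq D}\sigma_i(M)^{2j}$ for $j\geq1$. This sequence is non-increasing. Jensen's inequality gives $T_j\geq N\lambda^{2j}$ for $j\geq1$. The Cauchy--Schwarz inequality gives $T_j^2\leq T_{j-1}T_{j+1}$, so the ratios $T_{j+1}/T_j$ are non-decreasing. Hence
\begin{equation}
\frac{T_{2t+1}}{T_{2t}}\geq\Big(\frac{T_{2t}}{T_0}\Big)^{1/(2t)}\geq\theta^2 .
\label{eq:ratio}
\end{equation}

For $v\in\operatorname{supp}p$, let $e_v$ be the corresponding unit vector. Put $u_v=(MM^T)^te_v$ and $u'_v=M^Tu_v$, and define the non-negative functions
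\[
a_v(x)=\frac{u_v(x)}{\sqrt{p(x)\,T_{2t}}},\qquad
b_v(y)=\frac{u'_v(y)}{\sqrt{q(y)\,T_{2t+1}}}.
\]
We have $\sum_v\|u_v\|^2=T_{2t}$ and $\sum_v\|u'_v\|^2=\sum_v\ip{u_v}{Mu'_v}=T_{2t+1}$. Together with \eqref{eq:ratio}, this yields
\begin{equation}
\sum_v\int a_v^2\,dp=\sum_v\int b_v^2\,dq=1,\qquad
r:=\sum_v\int a_v(x)b_v(y)\,dQ=\sqrt{\frac{T_{2t+1}}{T_{2t}}}\geq\theta .
\label{eq:l2}
\end{equation}
Since $p$ and $q$ dominate the marginals, $M\sqrt q\leq\sqrt p$ and $M^T\sqrt p\leq\sqrt q$ entrywise. As $M$ has non-negative entries, it follows that $\ip{u'_v}{\sqrt q}\leq\ip{u_v}{\sqrt p}\leq\sqrt{p(v)}$. Writing $T=T_{2t+1}$, we obtain
\begin{equation}
\int a_v\,dp\leq\sqrt{p(v)/T},\qquad \int b_v\,dq\leq\sqrt{p(v)/T}.
\label{eq:l1}
\end{equation}

For $\tau>0$, consider the level sets $A_{v,\tau}=\{a_v^2>\tau\}$ and $B_{v,\tau}=\{b_v^2>\tau\}$, and let
\[
m(v,\tau)=\tfrac12\big(p(A_{v,\tau})+q(B_{v,\tau})\big),\qquad
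c(v,\tau)=Q(A_{v,\tau}\times B_{v,\tau})\leq m(v,\tau).
\]
By \eqref{eq:l2}, $\sum_v\int_0^\infty m\,d\tau=1$. Put $s=\sum_v\int\frac12(a_v^2+b_v^2)\,dQ$, so that $r\leq s\leq1$. The identity $\min\{a^2,b^2\}=\frac12(a^2+b^2)-\frac12|a-b|(a+b)$ and the Cauchy--Schwarz inequality give
\[
\sum_v\int_0^\infty c\,d\tau=\sum_v\int\min\{a_v^2,b_v^2\}\,dQ\geq s-\sqrt{s^2-r^2}\geq\psi ,
\]
where the last step holds because $s-\sqrt{s^2-r^2}$ decreases in $s$ and increases in $r$.

We now discard the large level sets. Let $m_0=2/(\xi T)$. By \eqref{eq:l1} and Markov's inequality, $m(v,\tau)\leq\sqrt{p(v)/(T\tau)}$. Thus $m(v,\tau)>m_0$ requires $\tau<p(v)/(Tm_0^2)$. Such pairs $(v,\tau)$ contribute at most
\[
\sum_v\int_0^{p(v)/(Tm_0^2)}\sqrt{\frac{p(v)}{T\tau}}\,d\tau=\sum_v\frac{2p(v)}{Tm_0}\leq\xi
\]
to the integral of $m$, and hence to that of $c$. Over the remaining pairs, $c$ integrates to at least $\psi-\xi$ and $m$ to at most $1$. Therefore one of them satisfies $0<m\leq m_0$ and $c\geq(\psi-\xi)m$. Since $T\geq N\lambda^{4t+2}$, the lemma follows.
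\end{proof}

\subsection{Decomposing the Source}

The next lemma splits any source into two parts. The first is covered by small rectangles with few overlaps. The second has few large singular values.

\begin{lemma}
\label{lem:decomposition}
Let $N\geq1$, $0<\lambda<1$ and $0<\gamma\leq1$, and put $\Lambda=16\lambda^{-8-2/\gamma}$. There are finitely many rectangles $A_k\times B_k$ such that
\begin{equation}
\sum_k\big(P_X(A_k)+P_Y(B_k)\big)\leq\Lambda,\qquad
P_X(A_k)\leq\frac{\Lambda D^\gamma}{N}\ \text{ for all }k,
\label{eq:cover}
\end{equation}
and such that the complement $E$ of their union satisfies $\bar\sigma_N(M_E)<\lambda$.
\end{lemma}

\begin{proof}
Let $t=\ceil{\gamma\log D/(4\log(1/\lambda))}$ and $\theta_0=\lambda^{1+1/\gamma}$. Then
\[
\lambda D^{-1/(4t)}\geq\theta_0,\qquad\lambda^{4t+2}\geq\lambda^6D^{-\gamma}.
\]
Start with $E=\mc X^n\times\mc Y^n$. As long as $\bar\sigma_N(M_E)\geq\lambda$, apply Lemma~\ref{lem:rectangle} to $(P\mathbf1_E,P_X,P_Y)$ with $\xi=\theta_0^2/4$. Since $\psi\geq\theta_0^2/2$, we obtain a rectangle with
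\[
P\big(E\cap(A\times B)\big)\geq\frac{\theta_0^2}{8}\big(P_X(A)+P_Y(B)\big)>0,
\qquad
P_X(A)\leq\frac{4}{\xi N\lambda^{4t+2}}\leq\frac{\Lambda D^\gamma}N .
\]
Add it to the family and replace $E$ by $E\setminus(A\times B)$. Each step removes at least one pair, so the procedure stops. The removed sets are disjoint, so the sum in \eqref{eq:cover} is at most $8/\theta_0^2\leq\Lambda$.
\end{proof}

The clipped correlation controls the size of the uncovered part. For $N$-admissible $f$ and $g$, bound the minimum in \eqref{eq:rho} by $1$ outside $E$ and by $G\ip fg$ on $E$. Lemma~\ref{lem:trace} in the appendix then gives
\begin{equation}
\rho_n(N,G)\leq1-P(E)+G\,\bar\sigma_N(M_E)\leq1-P(E)+G\lambda .
\label{eq:mass}
\end{equation}

\subsection{The Protocol}

\begin{lemma}
\label{lem:protocol}
In the situation of Lemma~\ref{lem:decomposition}, let $0<\delta<1$ and $b=2\ceil{\Lambda^2/\delta^3}$. For every positive integer $N'\leq\delta N/(\Lambda D^\gamma)$,
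\[
\alpha_n(N',b)\geq1-P(E)-3\delta .
\]
\end{lemma}

\begin{proof}
Alice forms the list $\mc I=\{k:X\in A_k\}$ and Bob forms the list $\mc J=\{k:Y\in B_k\}$. The lists intersect exactly when $(X,Y)\notin E$. By \eqref{eq:cover} and Markov's inequality, $|\mc I|+|\mc J|\leq\Lambda/\delta$ with probability at least $1-\delta$. A uniformly random map $h$ from the indices to $[b/2]$ is injective on a given set of size at most $\Lambda/\delta$ with probability at least $1-\delta$. We can therefore fix a map $h$ that is injective on $\mc I\cup\mc J$ with probability at least $1-2\delta$.

Alice sends the set $h(\mc I)$ and Bob sends the set $h(\mc J)$, using $b/2$ bits each. If these sets are disjoint, both output $\perp$. Otherwise each terminal outputs the first index in its own list whose image is the least element of $h(\mc I)\cap h(\mc J)$. Call the outputs $K'$ and $L'$. If the lists intersect and $h$ is injective on their union, then $K'=L'\neq\perp$. Moreover, $\PP[K'=k]\leq P_X(A_k)\leq\delta/N'$. Lemma~\ref{lem:uniform} in the appendix makes Alice's output uniform on $[N']$ at the cost of a further $\delta$.
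\end{proof}

Take $\lambda=\delta/G$. Then \eqref{eq:mass} and Lemma~\ref{lem:protocol} give, with $\Lambda=16(G/\delta)^{8+2/\gamma}$,
\begin{equation}
\alpha_n\big(N',2\ceil{\Lambda^2/\delta^3}\big)\geq\rho_n(N,G)-4\delta
\qquad\text{whenever}\qquad N'\leq\frac{\delta N}{\Lambda|\mc X|^{\gamma n}} .
\label{eq:direct}
\end{equation}
The number of bits in \eqref{eq:direct} depends only on $G$, $\delta$ and $\gamma$.

Now let $F(H)>1-\epsilon$ and $\nu>0$. We may assume $\nu<H$, since $\alpha_n(1,0)=1$. Choose $G$ and $\delta$ such that $\rho_n(\ceil{e^{nH}},G)-4\delta>1-\epsilon$ for all large $n$, and choose $\gamma$ with $\gamma\log|\mc X|<\nu$. For large $n$, inequality \eqref{eq:direct} applies with $N=\ceil{e^{nH}}$ and $N'=\ceil{e^{n(H-\nu)}}$. Thus $H$ is achievable, and $C^{\rm bd}_\epsilon\geq l(\epsilon)$.

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}
\label{sec:upper}

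\begin{lemma}
\label{lem:converse}
For all positive integers $N,N'$ and all integers $b\geq0$,
\begin{equation}
\alpha_n(N,b)\leq\rho_n(N',2^b)+\frac{2^{b+1}N'}{N}.
\label{eq:converse}
\end{equation}
\end{lemma}

\begin{proof}
Consider an $(n,N,b)$-protocol and a transcript $z\in\{0,1\}^b$. Let $\varphi_{z,k}(x)$ be the probability, over Alice's local randomness, that she sends her bits of $z$ and outputs $k$ when she observes $x$ and receives Bob's bits of $z$. Define $\chi_{z,k}(y)$ for Bob in the same way. Then $\sum_k\varphi_{z,k}\leq1$ and $\sum_k\chi_{z,k}\leq1$ for every $z$. Since the two sources of local randomness are independent,
\begin{equation}
\PP[K=L=k\mid X=x,Y=y]=\sum_z\varphi_{z,k}(x)\chi_{z,k}(y).
\label{eq:product}
\end{equation}

Call $k$ \emph{heavy} if $\EE\varphi_{z,k}(X)>1/N'$ or $\EE\chi_{z,k}(Y)>1/N'$ for some $z$, and \emph{light} otherwise. There are at most $2^{b+1}N'$ heavy values, so $K$ is heavy with probability at most $2^{b+1}N'/N$. Define vectors, indexed by the pairs $(z,k)$ with $k$ light, by
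\[
f(x)=2^{-b/2}\big(\varphi_{z,k}(x)\big)_{z,k},\qquad g(y)=2^{-b/2}\big(\chi_{z,k}(y)\big)_{z,k}.
\]
We have $\|f(x)\|\leq1$. For any vector $w$, two applications of the Cauchy--Schwarz inequality give
\[
\EE\ip{w}{f(X)}^2\leq\sum_z\EE\Big(\sum_kw_{z,k}\varphi_{z,k}(X)\Big)^2
\leq\sum_{z,k}w_{z,k}^2\,\EE\varphi_{z,k}(X)\leq\frac{\|w\|^2}{N'} .
\]
The same holds for $g$, so the pair is $N'$-admissible. By \eqref{eq:product}, $2^b\ip{f(x)}{g(y)}$ is the conditional probability that $K=L$ and $K$ is light. It is at most one and so is unaffected by the clipping. Taking expectations proves \eqref{eq:converse}.
\end{proof}

Let $H$ be achievable with bounded communication and error $\epsilon$, and let $0\leq H'<H$. Take $\nu=(H-H')/2$ and the corresponding $b$. Apply \eqref{eq:converse} with $N=\ceil{e^{n(H-\nu)}}$ and $N'=\ceil{e^{nH'}}$. The last term tends to zero, so $F(H')\geq1-\epsilon$. Hence $H\leq u(\epsilon)$. This completes the proof of Theorem~\ref{thm:main}.

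\begin{remark}
\label{rem:weak}
Uniformity was used only to bound the probability that $K$ is heavy. Suppose instead, as in \cite{source}, that $K$ has an alphabet $\mc K$ and entropy at least $\max\{n(H-\nu),\log|\mc K|-\beta n\}$, where $\beta>0$ can be chosen arbitrarily small. Then any set of $s<e^{n(H-\nu)}$ values has probability at most $(\beta n+\log2)/(n(H-\nu)-\log s)$. Letting $\beta\to0$ gives the same upper bound.
\end{remark}

\section{Proofs of Theorems \ref{thm:nc}, \ref{thm:zr} and \ref{thm:id}}
\label{sec:further}

\subsection{No Communication}

The inequality ``$\leq$'' in Theorem~\ref{thm:nc} follows from \eqref{eq:converse} with $b=0$. The reverse inequality follows from the next lemma, because $\gamma$ and $\delta$ are arbitrary. Overlaps can no longer be resolved, so the rectangles must now have disjoint sides.

\begin{lemma}
\label{lem:nc}
Let $0<\gamma\leq1$, $0<\delta<1/7$ and $\eta=\gamma\delta^3/24$. If $\rho_n(N,1)>1-\eta$, then
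\[
\alpha_n(N',0)\geq1-7\delta\qquad\text{for every positive integer } N'\leq\frac{\delta^4N}{16D^\gamma}.
\]
\end{lemma}

\begin{proof}
Choose $N$-admissible $f$ and $g$ such that $S=\ip{f(X)}{g(Y)}$ satisfies $\EE\min\{1,S\}\geq1-\eta$. Then
\[
\EE\|f(X)-g(Y)\|^2\leq2-2\,\EE S\leq2\eta .
\]
We maintain sets $\mc A\subseteq\mc X^n$ and $\mc B\subseteq\mc Y^n$ of unassigned sequences, initially the whole spaces. Suppose that $P(\mc A\times\mc B)\geq\delta$. Let $Q$ be the restriction of $P$ to $\mc A\times\mc B$, let $p$ and $q$ be the marginals of $Q$, and let $M$ be the matrix of $(Q,p,q)$. With $w=\frac12\int(\|f\|^2+\|g\|^2)\,dQ$, we have
\[
\int S\,dQ=w-\frac12\int\|f-g\|^2\,dQ\geq w-\eta,
\qquad
w\geq\int\min\{1,S\}\,dQ\geq\delta-\eta\geq\frac\delta2 .
\]
Let $N_1=\ceil{wN/2}\geq\delta N/4$ and $\sigma=\sigma_{N_1}(M)$. Let $c_i$ be the weights from Lemma~\ref{lem:trace}. They satisfy $\sum_ic_i\leq w$ and $\sum_{i<N_1}c_i\leq w/2$. Therefore
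\[
w-\eta\leq\sum_i\sigma_i(M)c_i\leq\sigma w+(1-\sigma)\frac w2 .
\]
It follows that $\sigma\geq1-2\eta/w\geq1-\zeta$, where $\zeta=4\eta/\delta=\gamma\delta^2/6$.

Apply Lemma~\ref{lem:rectangle} with $N_1$ in place of $N$, and with $\lambda=1-\zeta$, $t=\ceil{\gamma\log D/(8\zeta)}$ and $\xi=\delta$. Here $\theta\geq1-\zeta-2\zeta/\gamma\geq1-\delta^2/2$, so $\psi\geq1-\delta$. Also
\[
\lambda^{4t+2}\geq e^{-2\zeta(4t+2)}\geq D^{-\gamma}e^{-12\zeta}\geq\tfrac12D^{-\gamma}.
\]
We obtain $A\subseteq\mc A$ and $B\subseteq\mc B$, not both empty, with
\begin{equation}
p(A)+q(B)-2Q(A\times B)\leq2\delta\big(p(A)+q(B)\big),\qquad
P(A\times B)\leq m_0:=\frac{16D^\gamma}{\delta^2N}.
\label{eq:peel}
\end{equation}
Remove $A$ from $\mc A$ and $B$ from $\mc B$, and repeat until $P(\mc A\times\mc B)<\delta$.

This produces pairwise disjoint sets $A_k$ and pairwise disjoint sets $B_k$. The left-hand side of the first inequality in \eqref{eq:peel} is the probability of the pairs that leave $\mc A\times\mc B$ in that step without lying in $A\times B$. By disjointness, these probabilities add up to at most $4\delta$. Hence $\sum_kP(A_k\times B_k)\geq1-5\delta$.

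At most $\delta/m_0$ indices have $P_X(A_k)>m_0/\delta$. Deleting them costs at most $\delta$, by the second inequality in \eqref{eq:peel}. Each terminal outputs the index of the remaining set that contains its observation, or $\perp$ if there is none. Since $m_0/\delta\leq\delta/N'$, Lemma~\ref{lem:uniform} completes the proof.
\end{proof}

\subsection{Zero-Rate Communication}

Let $H$ be achievable with zero-rate communication and error $\epsilon$, and let $0\leq H'<H$. Apply \eqref{eq:converse} with $b=\lfloor\nu n\rfloor$, $N=\ceil{e^{n(H-\nu)}}$ and $N'=\ceil{e^{nH'}}$. For every $\nu<(H-H')/2$ the last term tends to zero. Thus $F_0(H')\geq1-\epsilon$, which proves the upper bound in Theorem~\ref{thm:zr}.

For the lower bound, we enlarge Bob's sets and decode from a list, in the manner of \cite{AGK}. Let $F_0(H)>1-\epsilon$ and $0<\nu<H$. Choose the parameters in the following order:
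\begin{enumerate}
\item $\gamma\in(0,1]$ with $\gamma\log|\mc X|\leq\nu/2$;
\item $\delta>0$ such that $F_0(H)-6\delta>1-\epsilon$ and a Hamming ball of radius $\delta n$ in $\mc Y^n$ has at most $2^{\nu n/2}$ elements;
\item $\kappa$ from the blowing-up property for this $\delta$;
\item $R>0$ with $(8+2/\gamma)R<\min\{\kappa,\nu/4\}$.
\end{enumerate}
Apply Lemma~\ref{lem:decomposition} with $N=\ceil{e^{nH}}$ and $\lambda=\delta e^{-nR}$. Then $\Lambda$ is a constant multiple of $e^{(8+2/\gamma)Rn}$. By \eqref{eq:mass}, the rectangles cover probability at least $\rho-\delta$, where $\rho=\rho_n(N,e^{nR})$.

First delete from all the $B_k$ every $y$ that lies in more than $\Lambda/\delta$ of them. Then delete from each $A_k$ every $x$ with $P_{Y|X}(B_k|x)<\delta/\Lambda$. By \eqref{eq:cover}, each of these two operations uncovers probability at most $\delta$. So $X$ still lies in some $A_k$ with probability at least $\rho-3\delta$. Alice lets $K'$ be the first such index, or $\perp$ if there is none.

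For large $n$ we have $\delta/\Lambda\geq e^{-\kappa n}$. Hence, given any $x$ with $K'\neq\perp$, the index $K'$ belongs to Bob's list $\{k:Y\in B_k^{\delta n}\}$ with probability at least $1-\delta$. This list always has at most $2^{\nu n/2}\Lambda/\delta$ elements. Alice sends a hash of $K'$ taking $\ceil{2^{\nu n/2}\Lambda/\delta^2}$ values, which needs at most $\lfloor\nu n\rfloor$ bits for large $n$. Bob outputs the first element of his list with this hash. By averaging over hash functions, we can fix one for which another element of the list has the same hash as $K'$ with probability at most $\delta$.

Finally, $\PP[K'=k]\leq\Lambda D^\gamma/N\leq\delta/\ceil{e^{n(H-\nu)}}$ for large $n$. Lemma~\ref{lem:uniform} gives a uniform output with agreement probability at least $\rho-6\delta$, which exceeds $1-\epsilon$ for large $n$. This proves Theorem~\ref{thm:zr}.

\subsection{Identification}

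\textit{Lower bound.} We use the CR to select a position in a codeword, following Ahlswede and Dueck \cite{AD}. Let $F(H)>1-\epsilon$ and $0<\nu<H$. Pick $0<\epsilon'<\epsilon$ with $F(H)>1-\epsilon'$. By Theorem~\ref{thm:main}, the terminals can use a bounded number of bits to generate $K$, uniform on $[N]$ with $N=\ceil{e^{n(H-\nu)}}$, such that $\PP[K\neq L]\leq\epsilon'$.

Let $0<\zeta<1$. Fix a map $h:[N]\to[\ceil{1/\zeta}]$ with $\PP[K\neq L,\ h(K)=h(L)]\leq\zeta$. Over an alphabet of size $a=\ceil{4^{1/\zeta}}$, a word of length $N$ agrees in more than $\zeta N$ positions with at most $2^Na^{(1-\zeta)N}$ words. A greedy choice therefore gives $J\geq2^N$ words $c_1,\dots,c_J$, any two of which agree in at most $\zeta N$ positions.

Alice sends $h(K)$ and $c_j(K)$. If $h(K)=h(L)$, Bob accepts exactly when $c_j(K)=c_{j'}(L)$. Otherwise he accepts with probability $\epsilon_2/\epsilon$. The two error probabilities are at most $\epsilon'\epsilon_1/\epsilon+\zeta$ and $\epsilon'\epsilon_2/\epsilon+2\zeta$. For small $\zeta$ these are below $\epsilon_1$ and $\epsilon_2$. Since $\nu$ is arbitrary, $C^{\rm ID}_{\epsilon_1,\epsilon_2}\geq l(\epsilon)$.

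\textit{Upper bound.} A large identification code forces the uncovered part of the source to be small.

\begin{lemma}
\label{lem:id}
Let $0<\lambda<1$, and suppose that there is an identification code with $b$ bits and $J>(5/\lambda)^{2^bN}$ messages. Then every set $E$ with $\bar\sigma_N(M_E)<\lambda$ satisfies
\[
P(E)\leq\epsilon_1+\epsilon_2+2^{b+1}\lambda .
\]
\end{lemma}

\begin{proof}
As in \eqref{eq:product}, Bob's acceptance probability given $(x,y)$ has the form
\[
\pi_{j,j'}(x,y)=\sum_z\varphi_{j,z}(x)\chi_{j',z}(y),
\]
with functions taking values in $[0,1]$. Put $u_{j,z}=\sqrt{P_X}\,\varphi_{j,z}$ and $v_{j,z}=\sqrt{P_Y}\,\chi_{j,z}$. These vectors have norm at most one, and so do the differences $u_{j,z}-u_{j',z}$. Moreover,
\[
\EE[\mathbf1_E\,\pi_{j,j'}]=\sum_z\ip{u_{j,z}}{M_Ev_{j',z}} .
\]
Let $\Pi$ project onto the left singular vectors of $M_E$ with singular value at least $\lambda$. Its rank is less than $N$. The unit ball of its range can be covered by $(5/\lambda)^N$ sets of diameter at most $\lambda$. By the pigeonhole principle, there are $j\neq j'$ with $\|\Pi(u_{j,z}-u_{j',z})\|\leq\lambda$ for all $z$. Then $\|M_E^T(u_{j,z}-u_{j',z})\|\leq2\lambda$ for all $z$, and
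\[
\epsilon_2\geq\EE[\mathbf1_E\,\pi_{j,j'}]\geq\EE[\mathbf1_E\,\pi_{j',j'}]-2^{b+1}\lambda\geq P(E)-\epsilon_1-2^{b+1}\lambda .\qedhere
\]
\end{proof}

Let $H>0$ be an achievable identification rate and let $0\leq H'<H$. Take $0<\delta<1$ so small that
\[
H'':=H-3\delta-\delta\log|\mc X|>H',
\]
and let $b$ be the number of bits that corresponds to $\nu=\delta$. Apply Lemma~\ref{lem:decomposition} with $N=\ceil{e^{n(H-2\delta)}}$, $\lambda=2^{-b-1}\delta$ and $\gamma=\delta$. For large $n$, Lemma~\ref{lem:id} gives $P(E)\leq\epsilon+\delta$. Lemma~\ref{lem:protocol} then gives
\[
\alpha_n\big(\ceil{e^{nH''}},b'\big)\geq1-\epsilon-4\delta
\]
for large $n$, with $b'$ independent of $n$. By \eqref{eq:converse}, $F(H')\geq1-\epsilon-4\delta$. Letting $\delta\to0$, we get $F(H')\geq1-\epsilon$ for every $H'<H$. Hence $H\leq u(\epsilon)$, which proves Theorem~\ref{thm:id}.

\section{Examples}
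\label{sec:examples}

\begin{example}[Arbitrary additive noise]
\label{ex:additive}
Let $X^n$ be uniform on $\{0,1\}^n$ and let $Y^n=X^n\oplus Z^n$, where $Z^n$ is independent of $X^n$ and otherwise arbitrary. The singular values of the source are the biases $|\EE(-1)^{s\cdot Z^n}|$, $s\in\{0,1\}^n$. For $N\leq2^n$, take as coordinates of $f$ and $g$ the $N$ parities of largest bias, with suitable signs and divided by $\sqrt N$. Then $|\ip fg|\leq1$, so no clipping occurs. Together with Lemma~\ref{lem:trace}, this shows that $\rho_n(N,1)$ is the average of the $N$ largest biases. By Theorem~\ref{thm:nc}, $C^{\rm nc}$ is the supremum of all $H$ for which at least $e^{nH}$ parities of the noise have bias $1-o(1)$. These parities are not required to form a linear space.
\end{example}

\begin{example}[The restrictions in Theorem~\ref{thm:nc} are needed]
Let Alice observe $m$ uniform bits, and let Bob observe them through a binary symmetric channel with crossover probability $p\leq1/2$. Put $r=1-2p$. As in \cite{BM}, the hypercontractive inequality gives, for any protocol without communication,
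\[
\PP[K=L]\leq\sum_{k}N^{-1/(1+r^2)}\sqrt{\PP[L=k]}\leq N^{\frac12-\frac1{1+r^2}}\leq N^{-p(1-p)} .
\]
First let $m=n$, $p=1/n$ and $N=\ceil{e^{nH}}$, where $H$ is the binary entropy of some $w<1/2$. The agreement probability is at most $e^{-H}+o(1)$. By Example~\ref{ex:additive}, $\rho_n(N,1)\geq e^{-2w}-o(1)$, which is strictly larger for small $w$. So without communication, $\rho_n(N,1)$ does not give the exact agreement probability at a fixed error level.

Next let $m=\ceil{e^n}$ and $p=n^{-1/2}$. The clipped correlation with $N=m$ and unit gain is at least $1-2p$ and tends to one. Yet the agreement probability tends to zero at every positive rate. So Theorem~\ref{thm:nc} fails if the logarithm of the size of the observation space may grow without restriction.
\end{example}

\begin{example}[Both directions are needed]
Let Alice observe two independent uniform strings of $n$ bits. Bob observes a fair coin and the string that it selects. One bit from Bob achieves the rate $\log2$ without error. Suppose now that only Alice sends, using $b$ bits. For each fixed message, the outputs that Bob would produce from the two strings are independent. If their distributions are $q_1$ and $q_2$, both equal $K$ with probability at most $\sum_k\min\{1/N,q_1(k)q_2(k)\}\leq N^{-1/2}$. Hence $\PP[K=L]\leq\frac12+2^{b-1}N^{-1/2}$, and no positive rate is achievable for $\epsilon<1/2$, even with $b=o(n)$. Thus Theorem~\ref{thm:main} needs two-way communication, and the one-way statement of Theorem~\ref{thm:zr} fails without the blowing-up property.
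\end{example}

\section{Conclusion}
\label{sec:conclusion}

The clipped correlation characterizes UCR generation from an arbitrary finite-alphabet source when little communication is available. Unit gain gives the capacity with no communication and vanishing error. Bounded gain gives the $\epsilon$-UCR capacity and the identification capacity under bounded two-way communication. Subexponential gain gives the zero-rate capacity of sources with the blowing-up property. The statements for fixed $\epsilon$ hold outside a countable set of values.

Two questions remain open. Inequality \eqref{eq:converse} turns $b$ bits into a gain of $2^b$, whereas \eqref{eq:direct} needs a number of bits that is polynomial in the gain. Because of this gap, we have not determined the two-way zero-rate capacity of sources without the blowing-up property. Also, \eqref{eq:converse} is a valid converse at positive communication rates, but we do not claim that it is tight there. A comparable formula for an arbitrary source together with an arbitrary channel of positive capacity would join the present results to those of \cite{source}.

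\appendix[Auxiliary Lemmas]

\begin{lemma}
\label{lem:trace}
Let $M$ be the matrix of $(Q,p,q)$, where $p\leq P_X$ and $q\leq P_Y$. Let $f$ and $g$ be $N$-admissible, and put $w=\frac12\big(\int\|f\|^2\,dp+\int\|g\|^2\,dq\big)$. There are weights $0\leq c_i\leq1/N$ with $\sum_ic_i\leq w\leq1$ such that
\[
\int\ip{f(x)}{g(y)}\,dQ\leq\sum_i\sigma_i(M)\,c_i\leq\bar\sigma_N(M).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ and $\Psi$ be the matrices with rows $\sqrt{p(x)}f(x)^T$ and $\sqrt{q(y)}g(y)^T$. By admissibility, both have operator norm at most $N^{-1/2}$. Put $c_i=\sigma_i(\Phi\Psi^T)$, so that $c_i\leq1/N$. The sum $\sum_ic_i$ is at most the product of the Frobenius norms of $\Phi$ and $\Psi$, which is at most $w$. The integral equals $\operatorname{tr}(M^T\Phi\Psi^T)$, so the first inequality is von Neumann's trace inequality. The second holds because, under the constraints on the $c_i$, the sum is largest when the first $N$ weights equal $1/N$.
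\end{proof}

\begin{lemma}
\label{lem:uniform}
Suppose that Alice and Bob hold $K'$ and $L'$ with values in $\mc K\cup\{\perp\}$, where $\mc K$ is finite and $\PP[K'=k]\leq\delta/N$ for all $k\in\mc K$. Without further communication, they can produce $K$, uniform on $[N]$, and $L$ such that
\[
\PP[K=L]\geq\PP[K'=L'\neq\perp]-\delta .
\]
\end{lemma}

\begin{proof}
Give each $k\in\mc K$ the weight $\PP[K'=k]$. Place these values one at a time into $N$ bins of capacity $1/N$, leaving a value out only if it fits in no bin. If some value is left out, then every bin has weight more than $(1-\delta)/N$. In all cases, the values left out have total weight at most $\delta$.

Each terminal outputs the bin of its value. If Alice's value is $\perp$ or was left out, she chooses a bin with probability proportional to its unused capacity. In the corresponding case Bob chooses any bin. Then $K$ is uniform, and $K=L$ whenever $K'=L'$ is a value that was placed.
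\end{proof}

\end{document}
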